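\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\labelenumi}{(\roman{enumi})}
\def \bR {\mathbb{R}}
\def \bE {\mathbb{E}}
\def \cF {\mathcal{F}}
\def \cG {\mathcal{G}}
\def \cQ {\mathcal{Q}}
\def \core {\mathsf{C}}
\def \mcore {\mathsf{MC}}
\def \PI {\mathsf{PI}}
\def \sh {\mathsf{sh}}
\def \Sel {\mathsf{S}}
\def \W {\mathsf{W}}
\def \eps {\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the imputations induced by the $k$-additive core,\\ with and without monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-additive core of a game consists of the games which dominate it, have the
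same total worth, and have no dividend on coalitions of more than $k$ players.
Grabisch and Li proved that for $k\geq 2$ every positive rule for sharing dividends
maps it onto the set of all preimputations. We find the image under an arbitrary
sharing rule, and then show that the phenomenon largely persists when the dominating
games must be monotone. Consider an $n$-player game in which the grand coalition has
worth 1 and no coalition has more, and let $\kappa$ be the least order at which its
monotonic $k$-additive core is nonempty. At order $\kappa+1$, every nonnegative
preimputation is induced by some sharing rule, and order $\kappa$ does not suffice in
general. Our main result is that, if $\kappa\leq cn$ for a small absolute constant
$c$, then at order $\kappa+8$ each sharing rule outside a set of relative volume at
most $e^{-n}$ induces all nonnegative preimputations. Neither the exceptional rules
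nor a restriction on $\kappa/n$ can be dispensed with.
\end{abstract}

\section{Introduction}
When a set $N$ of $n$ players decide to cooperate, they have to agree on a division of
the worth $v(N)$ they produce together. The core \cite{sha71} retains those divisions
which give each coalition $S$ at least its own worth $v(S)$. For many games, however,
these demands are incompatible.

The $k$-additive core of Grabisch and Miranda \cite{grmi08,migr10} keeps all the
demands and allows payments to groups of up to $k$ players. Its elements are thus
$k$-additive games dominating $v$, and a sharing rule is needed to turn them into
individual payoffs. Grabisch and Li \cite{grli11} asked which payoffs arise in this
way. Their main theorem says that for $k\geq2$, any sharing rule with positive
coefficients produces every preimputation.

The proof of this theorem charges arbitrarily large negative amounts to groups, so
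that a coalition may end up with far less than its subcoalitions. This is excluded in
the monotonic $k$-additive core, which is a bounded set, and to which the method does
not apply. The only description of its image that we know of is
\cite[Th.~5]{grli11}.\footnote{All references to statements of \cite{grli11} are to
the arXiv version of February 2011.} It concerns certain rules giving each dividend to
a single player, and we shall see that it does not hold as stated. Later work has
followed other directions: Gonzalez and Grabisch \cite{gogr15} select elements of the
$k$-additive core with minimal payments to groups, and Grabisch and Tiwary
\cite{grti26} study the complexity of cones of $k$-additive games and of their
classical cores.

Our purpose is to extend the theorem of Grabisch and Li to arbitrary sharing rules
and, above all, to the monotonic $k$-additive core. The first extension is elementary:
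the image is always defined by the core inequalities along a chain of coalitions. For
the second, we assume $v(S)\leq v(N)=1$ for all $S$, which up to scaling covers all
nontrivial cases, and we let $\kappa(v)$ be the least $k$ for which the monotonic
$k$-additive core is nonempty. If the rule may be adapted to the target, order
$\kappa(v)+1$ yields every nonnegative preimputation. The main result
(Theorem~\ref{th:main}) treats a rule fixed in advance, as in \cite{grli11}. Provided
$\kappa(v)/n$ is below a small constant, all rules but a proportion $e^{-n}$ yield
every nonnegative preimputation at order $\kappa(v)+8$. More generally, for fixed
$d\geq8$ and with constants depending on $d$, order $\kappa(v)+d$ yields all
preimputations in a ball with radius of order $n^{d/2-3}$, while no exponent above
$d/2$ is possible in general.

Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:basic} collects what we
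need about the monotonic $k$-additive core and the number $\kappa(v)$.
Section~\ref{sec:core} settles the case without monotonicity. The monotonic case is
treated in Section~\ref{sec:free} when the rule is free, and in
Section~\ref{sec:fixed} when it is fixed.

Braces around small sets are usually dropped. A vector $x\in\bR^n$ is identified with
the additive game $x(S)=\sum_{i\in S}x_i$. We write $\|x\|_1=\sum_i|x_i|$, and
$e_1,\ldots,e_n$ are the unit vectors. Inequalities between set functions are
pointwise.

\section{Notations and definitions}\label{sec:def}
Let $N=\{1,\ldots,n\}$ with $n\geq2$. Put $z_i(S)=1$ if $i\in S$ and $z_i(S)=0$
otherwise, and $z^K=\prod_{i\in K}z_i$. Each set function $f:2^N\to\bR$ has a unique
expansion
\[
f=\sum_{K\subseteq N}m^f(K)z^K,
\]
whose coefficients form its \emph{M\"obius transform}. The \emph{degree} $\deg f$ is
the largest $|K|$ with $m^f(K)\neq0$. Products are pointwise, so that $z_i^2=z_i$ and
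$\deg(fg)\leq\deg f+\deg g$. A \emph{game} is a set function vanishing at $\emptyset$.
For $k\geq1$, $\cG^k(N)$ is the space of games of degree at most $k$ (at most
$k$-additive games); it contains all games if $k\geq n$. A game is \emph{monotone} if
it is nondecreasing for inclusion.

The following objects will be used.
\begin{enumerate}
\item The set of \emph{preimputations} $\PI(v)=\{x\in\bR^n\mid x(N)=v(N)\}$, and the
simplex $\Delta=\{x\in\bR^n_+\mid x(N)=1\}$.
\item The \emph{$k$-additive core}
$\core^k(v)=\{\phi\in\cG^k(N)\mid\phi\geq v,\ \phi(N)=v(N)\}$, and the
\emph{monotonic $k$-additive core} $\mcore^k(v)$, which is the polytope of its monotone
elements. The classical core is $\core^1(v)$.
\item The set $\cQ(N)$ of \emph{sharing functions}. An element $q$ assigns to each
nonempty $K\subseteq N$ a vector $q_K\in\Delta$ supported in $K$, and we put
$q_\emptyset=0$. It is \emph{positive} if $q_K(i)>0$ whenever $i\in K$, and it is a
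\emph{selector} if $q_K$ is a unit vector for each $K\neq\emptyset$.
\item The \emph{sharing value} $x^q(v)=\sum_K m^v(K)q_K\in\PI(v)$, and the
\emph{selectope} $\Sel(v)=\{x^q(v)\mid q\in\cQ(N)\}$ \cite{dehape00}. Equal shares
$q_K(i)=1/|K|$ give the Shapley value $\sh$.
\item The \emph{marginal value} of a permutation $\sigma$, given by
$p^\sigma_{\sigma(i)}(v)=v(S_i)-v(S_{i-1})$ with
$S_i=\{\sigma(1),\ldots,\sigma(i)\}$, and the \emph{Weber set} $\W(v)$, the convex hull
of the $p^\sigma(v)$. Marginal values are sharing values of selectors and their average
is $\sh$. Hence $\sh(v)\in\W(v)\subseteq\Sel(v)$.
\end{enumerate}
Applied to a set of games, $\Sel$ and $\W$ denote the union over this set. Weber's
theorem \cite{web88} states that $\core^1(v)\subseteq\W(v)$ for every game $v$.
Applying it to $-\phi$, we obtain
\begin{equation}\label{eq:weber}
x\leq\phi\ \text{ and }\ x(N)=\phi(N)\quad\Longrightarrow\quad x\in\W(\phi).
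\end{equation}

For nonempty $A\subseteq N$, the game $o_A=1-\prod_{i\in A}(1-z_i)$ equals 1 on the
coalitions meeting $A$, and 0 on the others. Clearly $\mcore^k(v)$ is empty unless
$v(S)\leq v(N)$ for all $S\subseteq N$, and it is contained in $\{0\}$ if $v(N)=0$.
After scaling, we may therefore restrict its study to \emph{normalized} games, by which
we mean that $v(S)\leq v(N)=1$ for all $S$. For such a game $o_N\in\mcore^n(v)$, so that
\[
\kappa(v):=\min\{k\geq1\mid\mcore^k(v)\neq\emptyset\}
\]
is at most $n$. Note that $\kappa(v)=1$ exactly when the core contains a nonnegative
vector, and that $\Delta$ contains all imputations of $v$ if $v(i)\geq0$ for all $i$.

\section{Basic results and facts on the monotonic $k$-additive core}\label{sec:basic}
Let us call \emph{damping function} a nonnegative, nonincreasing set function $g$ with
$g(\emptyset)=1$. Such functions produce new elements of the monotonic core from a
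given one.

\begin{lemma}\label{lem:damp}
Let $v$ be normalized, $\psi\in\mcore^k(v)$, and let $g$ be a damping function of
degree at most $d$. Then $\phi=1-(1-\psi)g$ belongs to $\mcore^{k+d}(v)$, and
$\phi\geq1-g$.
\end{lemma}
\begin{proof}
Both $1-\psi$ and $g$ are nonincreasing, take values in $[0,1]$, and equal 1 at
$\emptyset$. Their product has the same properties and lies below each factor. It
vanishes at $N$ and has degree at most $k+d$.
\end{proof}

\begin{proposition}\label{prop:or}
Every element of $\mcore^k(o_A)$ has the form $1-g\prod_{i\in A}(1-z_i)$, where $g$ is
a damping function of degree at most $k-|A|$ in the variables $z_l$, $l\notin A$. In
particular, $\kappa(o_A)=|A|$ and $\mcore^{|A|}(o_A)=\{o_A\}$.
\end{proposition}
\begin{proof}
If $\phi\in\mcore^k(o_A)$, then $1-\phi$ vanishes on every coalition meeting $A$. This
gives the factorization with $g(S)=1-\phi(S\setminus A)$. The two factors involve
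disjoint sets of variables, so their degrees add.
\end{proof}

\begin{remark}\label{rem:false}
Corollary~2 of \cite{grli11}, which is the case of marginal values of Theorem~5 there,
asserts that whenever $k\geq2$ and $\mcore^k(v)\neq\emptyset$, the set
$p^\sigma(\mcore^k(v))$ consists of all nonnegative $x\in\PI(v)$ with
$x(S_i)\geq v(S_i)$ for all $i$. This fails for every $2\leq k<n$. Indeed, take
$v=o_A$ with $|A|=k$, and $\sigma(1)\notin A$. Then $e_{\sigma(1)}$ satisfies the
conditions, whereas the only point of the image gives 0 to $\sigma(1)$. The argument in
\cite{grli11} uses that linear maps commute with intersections of polyhedra (Lemma~2
there), and only one inclusion is true in general.
\end{remark}

Next we show that $\kappa(v)$ is much smaller than $n$ unless some proper coalition is
worth almost as much as $N$. For $0<\eps<1$, let $v_\eps$ be the normalized game equal
to $1-\eps$ on all nonempty proper coalitions. Any normalized $v\leq v_\eps$ satisfies
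$\mcore^k(v)\supseteq\mcore^k(v_\eps)$. For $0\leq k\leq n$, put
\[
\rho_k:=\prod_{l=1}^k\frac{n-l}{n+l-1}=\binom{2n-2}{n-1-k}\Big/\binom{2n-2}{n-1}.
\]
The next proposition is a version with monotonicity of the known bounds on the degree
of polynomials approximating the Boolean function OR \cite{nisz94,bcwz99}, and it uses
the symmetrization customary in that subject.

\begin{proposition}\label{prop:kappa}
Let $0<\eps<1$.
\begin{enumerate}
\item $\kappa(v_\eps)<2\sqrt{n\ln(1/\eps)}+1$.
\item If $\eps\leq1/2$, then
$\kappa(v_\eps)\geq\min\big(n/2,\sqrt{n\ln(1/\eps)/2}\,\big)$.
\item If $1\leq k\leq n$ and $n\sqrt{\rho_k}\leq\eps$, then $\kappa(v_\eps)\leq k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Below, $t$ ranges over $\{0,\ldots,n-1\}$. We have $\kappa(v_\eps)\leq k$ if and only
if some univariate polynomial $w$ of degree less than $k$ satisfies
\begin{equation}\label{eq:w}
w(t)\geq0\ \text{ for all }t,\qquad\sum_tw(t)=1,\qquad w(0)\geq1-\eps.
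\end{equation}
Indeed, given $w$, the game $S\mapsto\sum_{t<|S|}w(t)$ lies in $\mcore^k(v_\eps)$.
Conversely, averaging an element of $\mcore^k(v_\eps)$ over all permutations of the
players gives an element $S\mapsto p(|S|)$ with $\deg p\leq k$, and we take
$w(t)=p(t+1)-p(t)$.

The discrete Chebyshev polynomials $\pi_0,\ldots,\pi_{n-1}$ \cite[Sec.~2.8]{sze75} are
orthogonal on $\{0,\ldots,n-1\}$, with $\deg\pi_j=j$ and
\[
|\pi_j(0)|=\prod_{l=1}^j(n-l),\qquad
\eta_j:=\sum_t\pi_j(t)^2=\frac{n}{2j+1}\prod_{l=1}^j(n^2-l^2).
\]
Hence $\pi_j(0)^2/\eta_j=\rho_j-\rho_{j+1}$. For $1\leq k\leq n$, the polynomial
$r_k=\sum_{j<k}\pi_j(0)\pi_j/\eta_j$ therefore satisfies
\begin{equation}\label{eq:kernel}
\sum_tr_k(t)w(t)=w(0)\ \text{ if }\deg w<k,\qquad r_k(0)=\sum_tr_k(t)^2=1-\rho_k.
\end{equation}
The $l$-th factor of $\rho_k$ is $(1-y)/(1+y)$ with $y=(2l-1)/(2n-1)$. It is at most
$e^{-2y}$, and at least $9^{-y}$ when $y\leq1/2$. Thus $\rho_k\leq e^{-k^2/n}$, and
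$\rho_k\geq e^{-2k^2/n}$ when $k\leq n/2$.

(i) Let $k=\lceil\sqrt{n\ln(1/\eps)}\,\rceil$. If $k>n$ there is nothing to prove.
Otherwise $\rho_k\leq\eps$, so $w=r_k^2/(1-\rho_k)$ satisfies (\ref{eq:w}), and
$\kappa(v_\eps)\leq2k-1$.

(ii) Suppose $k=\kappa(v_\eps)\leq n/2$, and take $w$ as in (\ref{eq:w}). By
(\ref{eq:kernel}) and the Cauchy--Schwarz inequality,
$w(0)^2\leq(1-\rho_k)(w(0)^2+\eps^2)$. Therefore
\[
e^{-2k^2/n}\leq\rho_k\leq\frac{\eps^2}{(1-\eps)^2+\eps^2}\leq2\eps^2\leq\eps.
\]

(iii) By (\ref{eq:kernel}), $\sum_{t\geq1}r_k(t)^2\leq\rho_k$ and $\sum_tr_k(t)=1$. So
the numbers $r_k(t)+\sqrt{\rho_k}$ are nonnegative and have sum at least 1, of which the
terms $t\geq1$ contribute $\rho_k+(n-1)\sqrt{\rho_k}\leq\eps$. Dividing by their sum
gives (\ref{eq:w}).
\end{proof}

\section{Preimputations induced by the $k$-additive core}\label{sec:core}
For $q\in\cQ(N)$, consider the coalitions which receive nothing from the groups of size
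at most $k$ that they do not contain:
\[
\cF^k(q):=\{S\subseteq N\mid q_K(S)=0\text{ for all }K\not\subseteq S\text{ with }|K|\leq k\}.
\]
Let $\Gamma^k(q)$ be the directed graph on $N$ with an arc from $i$ to $j\neq i$ when
$q_K(i)>0$ for some $K\ni i,j$ with $|K|\leq k$. Then $\cF^k(q)$ is the collection of
sets with no outgoing arc. The proof below makes explicit the large negative dividends
used in \cite{grli11}.

\begin{theorem}\label{th:core}
For any $q\in\cQ(N)$, any game $v$ and any $2\leq k\leq n$, the collection $\cF^k(q)$
is a chain, and
\[
x^q(\core^k(v))=\{x\in\PI(v)\mid x(S)\geq v(S)\text{ for all }S\in\cF^k(q)\}.
\]
In particular, $x^q(\core^k(v))=\PI(v)$ if and only if $\Gamma^k(q)$ is strongly
connected.
\end{theorem}
\begin{proof}
If $S,T\in\cF^k(q)$ were incomparable, then $i\in S\setminus T$ and $j\in T\setminus S$
would satisfy $q_{ij}(i)=q_{ij}(j)=0$, which is impossible.

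For $\phi\in\cG^k(N)$ and $x=x^q(\phi)$, we have
\[
x(S)=\phi(S)+\sum_{K\not\subseteq S,\ |K|\leq k}m^\phi(K)q_K(S).
\]
So $x$ and $\phi$ agree on $\cF^k(q)$, which proves that the image is contained in the
right-hand side. For the converse, define
\[
w(S):=\sum_{1\leq|K|\leq k}\big(q_K(S)-z^K(S)\big)=\sum_{K\not\subseteq S,\ |K|\leq k}q_K(S).
\]
The first expression shows that $w\in\cG^k(N)$ and $x^q(w)=0$. The second shows that
$w$ vanishes on $\cF^k(q)$, in particular at $N$, and is positive elsewhere. If $x$
belongs to the right-hand side, then $x+tw\in\core^k(v)$ for $t$ large, and
$x^q(x+tw)=x$.

Finally, an inequality $x(S)\geq v(S)$ with $S\neq\emptyset,N$ is never valid on all of
$\PI(v)$, and $\cF^k(q)=\{\emptyset,N\}$ means that $\Gamma^k(q)$ is strongly connected.
\end{proof}

\begin{remark}
For positive $q$ the graph is complete, and we recover \cite[Th.~1]{grli11}. Already
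$n$ positive shares, placed on the pairs of a cycle through all players and following
its orientation, give the same conclusion. Selectors and marginal values give
Theorems~2 and~3 of \cite{grli11}, the sets $K$ in the former being restricted to
$|K|\leq k$.
\end{remark}

\section{Preimputations induced by the monotonic $k$-additive core}\label{sec:free}
In this section the sharing function may depend on the preimputation to be reached.

\begin{theorem}\label{th:free}
For any normalized game $v$ and any $k$ such that $k>\kappa(v)$ or $k\geq n$,
\[
\Sel(\mcore^k(v))\supseteq\W(\mcore^k(v))=\Delta.
\]
For each $1\leq k<n$, there is a normalized game with $\kappa(v)=k$ and
$\Sel(\mcore^k(v))\not\supseteq\Delta$.
\end{theorem}
\begin{proof}
Since $\mcore^n(v)=\mcore^{n+1}(v)$, we may assume $k>\kappa(v)$. Marginal values of
monotone games are nonnegative, so $\W(\mcore^k(v))\subseteq\Delta$. Let $x\in\Delta$
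and $\psi\in\mcore^{k-1}(v)$. Then $1-x$ is a damping function of degree 1. By
Lemma~\ref{lem:damp}, $\phi=1-(1-\psi)(1-x)$ lies in $\mcore^k(v)$ and dominates $x$.
By (\ref{eq:weber}), $x\in\W(\phi)$.

For the last assertion take $v=o_A$ with $|A|=k$. By Proposition~\ref{prop:or}, every
vector of $\Sel(\mcore^k(v))$ vanishes outside $A$.
\end{proof}

Grabisch and Li expect that $\Sel(\mcore^k(v))$ need not be convex
\cite[after Cor.~1]{grli11}. This is so, but not for $k=2$.

\begin{proposition}\label{prop:convex}
For any normalized game $v$, the set $\Sel(\mcore^2(v))$ is a polytope contained in
$\Delta$, and it equals $\Delta$ if $\kappa(v)=1$. There is a monotone normalized game
with three players for which $\Sel(\mcore^3(v))$ is not convex.
\end{proposition}
\begin{proof}
Let $X$ be the set of $x\in\PI(v)$ dominated by some element of $\mcore^2(v)$. It is a
projection of a polyhedron, and $X\subseteq\Delta\cap\Sel(\mcore^2(v))$ by
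(\ref{eq:weber}). Conversely, let $\phi\in\mcore^2(v)$ have M\"obius transform $m$. We
use the standard decomposition (see \cite{micogi06})
\[
\phi=\sum_ia_iz_i+\sum_{m(ij)>0}m(ij)z_iz_j+\sum_{m(ij)<0}|m(ij)|\,o_{ij},
\]
where $a_i\geq0$ is the marginal contribution of $i$ to $\{j\neq i\mid m(ij)<0\}$.
Replacing each $z_iz_j$ in the second sum by $o_{ij}$ gives a game
$\phi'\in\mcore^2(v)$. Any sharing value of $z_iz_j$ or of $o_{ij}$ lies in the segment
$[e_i,e_j]$, hence is dominated by $o_{ij}$. So $x^q(\phi)\leq\phi'$ for all $q$, and
$\Sel(\mcore^2(v))=X$. If $\kappa(v)=1$, Theorem~\ref{th:free} gives $X=\Delta$.

Now let $n=3$, $v(i)=1/8$ for all $i$, and $v(S)=1$ for $|S|\geq2$. An element $\phi$ of
$\mcore^3(v)$ is given by arbitrary numbers $a_i=\phi(i)\in[1/8,1]$. With
$s=a_1+a_2+a_3$, we have $m(ij)=1-a_i-a_j$ and $m(N)=s-2$. Taking all $a_i=1/8$ and
giving the dividends of $12,13,23,N$ to players $2,3,2,1$ yields
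$(-\frac32,\frac{13}8,\frac78)$. Taking all $a_i=1$ and giving them to $1,1,3,2$ yields
$(-1,2,0)$. Suppose that the midpoint $x=(-\frac54,\frac{29}{16},\frac7{16})$ lies in
some $\Sel(\phi)$. The amounts which selectors give to player 1 are
\[
a_1,\quad 1-a_2,\quad 1-a_3,\quad 2-s,\quad a_1+s-2,\quad a_1+a_2-1,\quad a_1+a_3-1,\quad0.
\]
So $x_1<-1$ forces $s<1$. Then $m(ij)>0>m(N)$, and
$x_2\leq a_2+m(12)+m(23)=2-s\leq\frac{13}8$, a contradiction.
\end{proof}

\section{Preimputations induced by a fixed sharing function under monotonicity}\label{sec:fixed}
We now require, as in \cite[Th.~1]{grli11}, that a single sharing function reach all
the targets. Lemma~\ref{lem:damp} suggests multiplying $1-\psi$ by a damping function
adapted to $q$. Since we know little about $\psi$ besides its degree, we first need to
show that multiplication by a function of low degree cannot shrink too many directions.

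For $T\subseteq N$, we equip the space of set functions on $T$ with the inner product
$\langle f,g\rangle=\sum_{K\subseteq T}m^f(K)m^g(K)$ and the associated norm
$\|\cdot\|$. Let $H_b$ be the span of the $z^B$ with $B\subseteq T$, $|B|=b$. The proof
of the next lemma reorders multiplication operators and their adjoints, a device known
from inequalities for products of ordinary polynomials \cite{rez93}. Here the relation
$z_l^2=z_l$ creates zero divisors, and the commutators are not positive.

\begin{lemma}\label{lem:mult}
For every $b\geq1$ there is $\theta>0$ with the following property. If
$\nu=|T|\geq b$ and $f$ is a nonzero set function on $T$ with $\deg f\leq\theta\nu$,
then there is a subspace $V\subseteq H_b$ with $\dim V\geq\frac12\binom{\nu}{b}$ such
that
\[
\|fh\|\geq\tfrac12\|f\|\,\|h\|\qquad\text{for all }h\in V.
\]
\end{lemma}
\begin{proof}
Assume $\|f\|=1$ and $\theta\leq1$. The space of set functions on $T$ is the tensor
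product of the planes with orthonormal bases $(1,z_l)$, $l\in T$. The multiplication
$M_l$ by $z_l$ acts on the $l$-th factor only, where
\[
M_l=\begin{pmatrix}0&0\\1&1\end{pmatrix},\qquad
M_lM_l^*=\begin{pmatrix}0&0\\0&2\end{pmatrix},\qquad
C_l:=M_l^*M_l-M_lM_l^*=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
Write $M_U$ and $C_U$ for the products over $l\in U$. The operator norm of $C_U$ is
$2^{|U|/2}$. Operators with different indices commute, so
\[
M_B^*M_{B'}=\sum_{U\subseteq B\cap B'}M_{B'\setminus U}\,C_U\,M^*_{B\setminus U}.
\]
Let $G$ be the Gram matrix $G_{BB'}=\langle z^Bf,z^{B'}f\rangle$, indexed by the
$b$-subsets of $T$. Let $\Pi$ be the orthogonal projection onto the sum of its
eigenspaces for eigenvalues less than $1/4$. Then
\[
\tr(\Pi G)=\sum_{|U|\leq b}\Sigma_U,\qquad
\Sigma_U:=\sum_{B,B'\supseteq U}\Pi_{BB'}
\big\langle M^*_{B'\setminus U}f,\ C_UM^*_{B\setminus U}f\big\rangle.
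\]

Suppose first that $|U|=b-r$ with $r\geq1$. Then $\Sigma_U$ is the value, at the vector
$(M^*_{B\setminus U}f)_{B\supseteq U}$, of the quadratic form of the tensor product of
a principal submatrix of $\Pi$ with $C_U$. This operator has norm at most
$2^{(b-r)/2}$, and the squared norm of the vector is at most
\[
\sum_{|R|=r}\|M_R^*f\|^2=2^r\sum_K\binom{|K|}{r}m^f(K)^2\leq(2\theta\nu)^r.
\]
There are at most $\nu^{b-r}$ such sets $U$. Since $\nu^b\leq b^b\binom\nu b$, we get
\[
\sum_{|U|<b}|\Sigma_U|\leq b\,2^b\theta\nu^b\leq b(2b)^b\theta\binom\nu b.
\]

Suppose now that $U=B$ has size $b$, so that
$\Sigma_B=\Pi_{BB}\langle f,C_Bf\rangle$. Write $f=f'_B+f''_B$, where $f''_B$ collects
the monomials $z^K$ with $K\cap B\neq\emptyset$. The upper left entry of $C_l$ is 1,
hence $\langle f'_B,C_Bf'_B\rangle=\|f'_B\|^2$, and
\[
\langle f,C_Bf\rangle\geq1-\|f''_B\|^2-2\cdot2^{b/2}\|f''_B\|\geq1-2^{b+2}\|f''_B\|.
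\]
A set $K$ with $|K|\leq\theta\nu$ meets a proportion at most $b\theta$ of the sets $B$.
So the average of $\|f''_B\|^2$ is at most $b\theta$, and that of $\|f''_B\|$ is at most
$\sqrt{b\theta}$. As $0\leq\Pi_{BB}\leq1$, we conclude that
\[
\tfrac14\tr\Pi\geq\tr(\Pi G)\geq\tr\Pi-\big(2^{b+2}\sqrt{b\theta}+b(2b)^b\theta\big)\binom\nu b.
\]
Choose $\theta$ so that the expression in parentheses is at most $3/8$. Then
$\tr\Pi\leq\frac12\binom\nu b$, and $V=\ker\Pi$, viewed as a subspace of $H_b$, has the
required properties.
\end{proof}

We recall two concentration inequalities for a finite family $X=(X_K)$ of independent
real random variables. Hoeffding's inequality \cite{hoe63} states that if
$|X_K|\leq\mu$ for all $K$, and $\sum_K\alpha_K^2\leq\beta^2$, then for $\lambda>0$
\begin{equation}\label{eq:hoe}
\Pr\Big(\Big|\sum_K\alpha_K(X_K-\bE X_K)\Big|>\lambda\mu\beta\Big)\leq2e^{-\lambda^2/2}.
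\end{equation}
The Hanson--Wright inequality \cite[Th.~1.1]{ruve13} has the following special case.
There is an absolute constant $\gamma>0$ such that, if $\bE X_K=0$ and $|X_K|\leq9$ for
all $K$, and $P$ is an orthogonal projection of rank $D\geq1$, then for $\lambda>0$
\begin{equation}\label{eq:hw}
\Pr\big(|X^\top PX-\bE X^\top PX|>\lambda\big)\leq2\exp\big(-\gamma\min(\lambda^2/D,\lambda)\big).
\end{equation}

The set $\cQ(N)$ is a product of simplices. We say that $q$ is \emph{uniform} if it is
drawn according to the normalized volume of this polytope, that is, if the $q_K$ are
independent and uniform on their simplices. Such a $q$ is almost surely positive, so
probabilities below are proportions of the sharing functions considered in
\cite[Th.~1]{grli11}.

\begin{theorem}\label{th:main}
For every integer $d\geq8$ there is $c>0$, depending only on $d$, such that the
following holds. Let $v$ be a normalized game with $\kappa(v)\leq cn$, and let $q$ be
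uniform. Then, with probability at least $1-e^{-n}$, we have for all
$k\geq\kappa(v)+d$
\[
x^q(\mcore^k(v))\supseteq\big\{x\in\PI(v)\ \big|\ \|x\|_1\leq c\,n^{d/2-3}\big\}\supseteq\Delta.
\]
\end{theorem}
\begin{proof}
Put $\kappa=\kappa(v)$ and $b=d-2\geq6$. It suffices to treat $k=\kappa+d$. The
hypothesis implies $cn\geq1$. This gives the second inclusion, and by taking $c$ small
it allows us to assume that $n$ is large in terms of $d$. We also take $c\leq\theta/2$,
with $\theta$ given by Lemma~\ref{lem:mult}. Fix $\psi\in\mcore^\kappa(v)$.

In Steps 1--4 we fix two distinct players $i,j$, and construct an element of
$\mcore^k(v)$ whose sharing value lies far out in the direction $e_i-e_j$. Let
$T=N\setminus ij$, and let $f$ be the restriction of $1-\psi$ to the subsets of $T$.
Then $\deg f\leq\kappa\leq\theta|T|$ and $\|f\|\geq f(\emptyset)=1$. Set functions on
$T$ are regarded as set functions on $N$ which do not depend on $z_i,z_j$.

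\medskip\noindent\emph{Step 1: a formula for the sharing value.}
For a damping function $g$ on $T$ of degree at most $b$, Lemma~\ref{lem:damp} shows that
\[
\phi_g:=1-(1-\psi)(1-z_i)(1-z_j)g=1-(1-z_i)(1-z_j)fg
\]
belongs to $\mcore^k(v)$. Expanding the product, we find
\[
x^q(\phi_g)=\sum_{K\subseteq T}m^{fg}(K)Y_K,\qquad
Y_K:=q_{K\cup i}+q_{K\cup j}-q_{K\cup ij}-q_K.
\]
We have $\|Y_K\|_1\leq4$. Different sets $K\subseteq T$ involve disjoint families of
components of $q$, so the $Y_K$ are independent. Put $Z_K=Y_K-\bE Y_K$ and
$L(u)=\sum_{K\subseteq T}m^u(K)Z_K$. The expectation of $q$ is the equal sharing
function, whence
\begin{equation}\label{eq:value}
x^q(\phi_g)=\sh(\phi_g)+L(fg),\qquad\sh(\phi_g)\in\Delta.
\end{equation}
This holds for every $q$ and every $g$ as above, so we may let $g$ depend on $q$.

\medskip\noindent\emph{Step 2: a perturbation correlated with $q$.}
For $K\subseteq T$, let $s_K$ be the sign of $q_{K\cup ij}(j)-q_{K\cup ij}(i)$. The
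pairs $(s_K,Z_K)$ are independent, and each $s_K$ is uniform on $\{-1,1\}$. The sum of
the two shares just compared has mean $2/(|K|+2)$, and given this sum, either share is
uniform between 0 and the sum. So their absolute difference has mean $1/(|K|+2)$.
Exchanging the two shares preserves the distribution of $q$ and changes the sign of
$s_K$. It follows that
\begin{equation}\label{eq:corr}
\bE(s_KZ_K)=-\bE(s_Kq_{K\cup ij})=\frac{e_i-e_j}{2(|K|+2)}.
\end{equation}

Let $V\subseteq H_b$ be given by Lemma~\ref{lem:mult}, and let
$D=\dim V\geq\frac12\binom{n-2}{b}$. Let $P$ be the orthogonal projection onto
$fV=\{fh\mid h\in V\}$, written as a matrix in the basis $(z^K)_{K\subseteq T}$. It has
rank $D$ and does not depend on $q$. Put $s=\sum_Ks_Kz^K$, and let $h$ be the unique
element of $V$ such that
\[
fh=\|f\|\,Ps.
\]
By Lemma~\ref{lem:mult}, $h$ is the image of $s$ under a fixed linear map of norm at
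most 2. Moreover $L(Ps)=\sum_{K,K'}P_{KK'}s_{K'}Z_K$, so independence and
(\ref{eq:corr}) give
\[
\bE L(Ps)=\tau(e_i-e_j),\qquad\tau:=\sum_{K\subseteq T}\frac{P_{KK}}{2(|K|+2)}\geq\frac D{2n}.
\]

\medskip\noindent\emph{Step 3: three estimates.}
Let $g_0=1-\frac1{2n}\sum_{l\in T}z_l$. We claim that, except with probability at most
$n^{-2}e^{-n}$,
\begin{align}
|h(S\cup l)-h(S)|&\leq6n^{b/2}\qquad(l\in T,\ S\subseteq T\setminus l),\label{eq:a}\\
\|L(fg_0)\|_1&\leq24\sqrt n\,\|f\|,\label{eq:b}\\
\|L(Ps)-\tau(e_i-e_j)\|_1&\leq\tau/2.\label{eq:c}
\end{align}

The increment in (\ref{eq:a}) is a sum of at most $n^{b-1}$ M\"obius coefficients of
$h$. It is therefore a fixed linear form in $s$ of norm at most $2n^{(b-1)/2}$. By
(\ref{eq:hoe}) with $\mu=1$ and $\lambda=3\sqrt n$, and a union bound over $l$ and $S$,
(\ref{eq:a}) fails with probability at most $n2^{n+1}e^{-9n/2}$.

For the other two estimates we use $\|y\|_1=\max a\cdot y$, the maximum being over
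$a\in\{-1,1\}^n$. Multiplication by $z_l$ has norm $\sqrt2$, so $\|fg_0\|\leq2\|f\|$.
Apply (\ref{eq:hoe}) to $X_K=a\cdot Y_K$, with $\mu=4$ and $\lambda=3\sqrt n$. It shows
that (\ref{eq:b}) fails with probability at most $2^{n+1}e^{-9n/2}$.

Finally, fix $a$ and put $\zeta_K=a\cdot Z_K\in[-8,8]$. Identifying $s$ with the vector
$(s_K)$, we have
\[
a\cdot L(Ps)=\zeta^\top Ps=\tfrac14\big((s+\zeta)^\top P(s+\zeta)-(s-\zeta)^\top P(s-\zeta)\big).
\]
Each of the two vectors $s\pm\zeta$ has independent centered coordinates bounded by 9.
We apply (\ref{eq:hw}) to both with $\lambda=\tau$, and note that
$\min(\tau^2/D,\tau)\geq D/(4n^2)$. Thus (\ref{eq:c}) fails with probability at most
$2^{n+2}\exp(-\gamma D/(4n^2))$. As $D$ is at least of order $n^6$, the three failure
probabilities add up to at most $n^{-2}e^{-n}$ for $n$ large.

\medskip\noindent\emph{Step 4: the dominating game.}
Assume (\ref{eq:a})--(\ref{eq:c}), and put
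\[
g=g_0+\delta h,\qquad\delta=\frac1{12\,n^{b/2+1}}.
\]
By (\ref{eq:a}), all increments $g(S\cup l)-g(S)$ lie in $[-1/n,0]$. Since
$g(\emptyset)=1$, it follows that $g$ is a damping function, of degree at most $b$. Let
\[
t_{ij}:=\delta\tau\|f\|\geq\frac{\binom{n-2}b}{48\,n^{b/2+2}}\|f\|\geq c_1n^{d/2-3}\|f\|,
\qquad c_1:=\frac1{48(2b)^b}.
\]
By (\ref{eq:value}), the point $y^{ij}:=x^q(\phi_g)$ equals
$\sh(\phi_g)+L(fg_0)+\delta\|f\|L(Ps)$. Hence
\begin{equation}\label{eq:far}
\|y^{ij}-t_{ij}(e_i-e_j)\|_1\leq1+24\sqrt n\,\|f\|+\tfrac12t_{ij}\leq t_{ij}
\end{equation}
for $n$ large, because $\|f\|\geq1$ and $t_{ij}\geq c_1n\|f\|$.

\medskip\noindent\emph{Step 5: separation.}
With probability at least $1-e^{-n}$, the polytope $X=x^q(\mcore^k(v))\subseteq\PI(v)$
contains such a point $y^{ij}$ for every ordered pair $(i,j)$. Suppose this is the
case, and let $x\in\PI(v)\setminus X$. There is $a\in\bR^n$ with $a\cdot x>a\cdot y$ for
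all $y\in X$. Since $x(N)=y(N)$, the vector $a$ is not constant, and adding a constant
to its coordinates preserves the inequality. After such a shift and a positive scaling,
its largest coordinate is $a_i=1$ and its smallest is $a_j=-1$. By (\ref{eq:far}),
\[
\|x\|_1\geq a\cdot x>a\cdot y^{ij}\geq2t_{ij}-t_{ij}\geq c_1n^{d/2-3}.
\]
Taking $c\leq c_1$ completes the proof.
\end{proof}

The exceptional set of sharing functions in Theorem~\ref{th:main} depends on the game.
On two large classes of games it can be chosen once and for all.

\begin{corollary}\label{cor:uniform}
There is an absolute constant $c_0>0$ such that the following holds for $n\geq1/c_0$
and $q$ uniform.
\begin{enumerate}
\item With probability at least $1-ne^{-n}$, we have $x^q(\mcore^9(v))\supseteq\Delta$
simultaneously for all normalized games $v$ whose core contains a nonnegative vector.
\item Fix $\eps$ with $e^{-c_0n}\leq\eps\leq1/2$, and let
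$k\geq2\sqrt{n\ln(1/\eps)}+9$. With probability at least $1-e^{-n}$, we have
$x^q(\mcore^k(v))\supseteq\Delta$ simultaneously for all normalized games $v$ such that
$v(S)\leq1-\eps$ for all $S\neq N$. If instead $k<\sqrt{n\ln(1/\eps)/2}$, no sharing
function has this property.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $c$ be the constant of Theorem~\ref{th:main} for $d=8$, and choose $c_0\leq1/2$ with
$2\sqrt{c_0}+c_0\leq c$.

(i) Apply the theorem to the games $z_1,\ldots,z_n$. With probability at least
$1-ne^{-n}$, for every $x\in\Delta$ and every $l$ there is $\phi_l\in\mcore^9(z_l)$ with
$x^q(\phi_l)=x$. If $y\in\Delta$ is in the core of $v$, then $\sum_ly_l\phi_l$ dominates
$y$, so it lies in $\mcore^9(v)$. Its sharing value is $x$.

(ii) By Proposition~\ref{prop:kappa}(i), $\kappa(v_\eps)\leq cn$ and
$k\geq\kappa(v_\eps)+8$. Apply the theorem to $v_\eps$, and use
$\mcore^k(v)\supseteq\mcore^k(v_\eps)$. For $k<\sqrt{n\ln(1/\eps)/2}$, the set
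$\mcore^k(v_\eps)$ is empty by Proposition~\ref{prop:kappa}(ii).
\end{proof}

It remains to see how far the restrictions in Theorem~\ref{th:main} are needed. The
last proposition shows that some positive sharing functions must be excluded, that the
exponent of the radius cannot exceed $d/2$, and that the theorem fails if
$\kappa(v)\leq cn$ is relaxed to $\kappa(v)\leq0.99n$. Recall that $\kappa(z_1)=1$.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item We have $e_2\notin\sh(\mcore^k(z_1))$ for all $k$, and
$e_2\notin x^q(\mcore^2(z_1))$ for all positive $q$.
\item For any $q\in\cQ(N)$ and $d\geq1$, every $x\in x^q(\mcore^{1+d}(z_1))$ satisfies
$\|x\|_1\leq2\cdot3^dn^{d/2}$.
\item Let $\eps=0.55^n$. Then $\kappa(v_\eps)\leq0.99n$ for $n$ large, while for $q$
uniform the probability that $x^q(\mcore^n(v_\eps))$ meets $\Delta$ tends to 0 as
$n\to\infty$.
\end{enumerate}
\end{proposition}
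\begin{proof}
By Proposition~\ref{prop:or}, any $\phi\in\mcore^{1+d}(z_1)$ is of the form
$1-(1-z_1)g$, with $g$ a damping function on $N\setminus1$ of degree at most $d$.

(i) Monotonicity and $\phi(1)=1$ give $\sh_1(\phi)\geq1/n$. If $d=1$, then
$g=1-\sum_{l\geq2}a_lz_l$ with $a_l\geq0$ and $\sum_la_l\leq1$. For positive $q$, we get
$x^q_1(\phi)=1-\sum_la_lq_{1l}(1)>0$.

(ii) Expand $g=\sum_B\hat g(B)\prod_{l\in B}(1-2z_l)$, where $B\subseteq N\setminus1$
and $|B|\leq d$. There are at most $n^d$ terms, and $\sum_B\hat g(B)^2\leq1$ by
Parseval's identity. Therefore
\[
\|x^q(\phi)\|_1\leq\sum_K|m^\phi(K)|\leq2\sum_K|m^g(K)|\leq2\cdot3^d\sum_B|\hat g(B)|\leq2\cdot3^dn^{d/2}.
\]

(iii) For $k=\lfloor0.99n\rfloor$ we have $n-1-k\leq n/100$, so
$\binom{2n-2}{n-1-k}\leq(200e)^{n/100}\leq1.07^n$. Since
$\binom{2n-2}{n-1}\geq4^n/(8n)$, we obtain $n\sqrt{\rho_k}\leq n\sqrt{8n}\,0.52^n$, and
Proposition~\ref{prop:kappa}(iii) applies for $n$ large.

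Consider the random linear form
\[
\ell(\phi):=x^q_1(\phi)-\sh_1(\phi)=\sum_{K\ni1}m^\phi(K)\big(q_K(1)-1/|K|\big).
\]
For $S\neq\emptyset$, let $\delta_S$ be the game equal to 1 at $S$ and 0 elsewhere. It
has $2^{n-|S|}$ nonzero M\"obius coefficients, all equal to $\pm1$, so
$\bE|\ell(\delta_S)|\leq2^{(n-|S|)/2}$. Every $\phi\in\mcore^n(v_\eps)$ satisfies
$|\phi-o_N|\leq\eps$, whence
\[
\bE\max_{\phi\in\mcore^n(v_\eps)}|\ell(\phi)-\ell(o_N)|
\leq\eps\sum_{S\neq\emptyset}2^{(n-|S|)/2}\leq\eps(1+\sqrt2)^n\leq1.33^n.
\]
By Markov's inequality, this maximum is at most $1.35^n$ with probability tending to~1.
On the other hand, $m^{o_N}(K)=\pm1$ for all $K\neq\emptyset$, so $\ell(o_N)$ is a sum
of independent centered variables bounded by 1. For $K\ni1$ with $|K|\geq2$, the
variance of $q_K(1)$ is $\frac{|K|-1}{|K|^2(|K|+1)}\geq\frac1{3n^2}$. The variance of
$\ell(o_N)$ is thus at least $(2^{n-1}-1)/(3n^2)$. As $1.4<\sqrt2$, Lindeberg's central
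limit theorem shows that $|\ell(o_N)|\geq1.4^n$ with probability tending to 1. When both
events occur and $n$ is large, $|x_1^q(\phi)|\geq1.4^n-1.35^n-1>1$ for all
$\phi\in\mcore^n(v_\eps)$.
\end{proof}

\begin{remark}
The constant $c$ produced by our proof is very small, so that Theorem~\ref{th:main},
unlike Theorems~\ref{th:core} and~\ref{th:free}, concerns games with many players. We do
not claim that 8 additional orders are needed to cover $\Delta$. By
Proposition~\ref{prop:limits}(i), one is not enough.
\end{remark}

\end{document}
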